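# Learning Using Privileged Information: The Limits of SVM+ with the Best Teacher

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lapin, Hein and Schiele showed that the solutions of SVM+ form a strict subset of those of the weighted SVM. We determine the statistical cost of this restriction when the privileged features are chosen with full knowledge of the distribution and the sample. Suppose that a halfspace has margin $\theta$ on all but an $\eta$ fraction of the data. A weighted SVM needs $O(1/\theta^2)$ examples and one bit of advice per example. We show that SVM+ can stay near chance level with $\exp(\Omega(\eta/\theta))$ examples, whatever the privileged features. This holds for every bounded kernel that keeps orthogonal inputs apart, and the exponent is optimal up to a constant. When the halfspace is the Bayes classifier, the best teacher gives linear SVM+ a worst-case excess risk of $\Theta(1/(\theta\sqrt n))$, while the weighted SVM attains $O(1/(\theta^2n))$.

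## 1 Introduction: teachers, instance weights, and sample size

A teacher who comments on the training examples should reduce the number of examples a learner needs. Vapnik and Vashist (2009) formalized such comments as privileged features and proposed the SVM+ algorithm to use them. Their motivation was that knowing the slack variables can improve the rate of convergence from $1/\sqrt n$ to $1/n$.

A teacher can also attach a weight to each example. Lapin et al. (2014) proved that the weighted SVM (WSVM) reproduces every SVM+ solution, and gave a three-point sample on which the converse fails. In their Section 4.5 they ask what this means for learning, since the best WSVM classifier could be better than anything SVM+ can reach.

Their example leaves this question open. The obstruction might disappear on large random samples, or with a richer kernel. We show that it survives both, and we measure its size.

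### 1.1 Our contributions

Our lower bounds allow the teacher to choose the privileged features and both hyper-parameters after seeing the distribution and the sample.

- We prove an exponential separation in sample complexity between SVM+ and the WSVM (Theorem 4). It holds for every kernel that satisfies a mild regularity condition. A single distribution works for all dot product kernels, so tuning the bandwidth of a Gaussian kernel does not help.
- We give a matching upper bound (Theorem 5). With the best regular kernel and the best teacher, the sample complexity of SVM+ is $\exp(\Theta(\eta/\theta))$.
- We determine the worst-case rate of linear SVM+ with the best teacher when the Bayes classifier is a large-margin halfspace (Theorem 7). It equals the minimax rate of learning without a teacher.

### 1.2 Related work

Pechyony and Vapnik (2010) give conditions under which privileged empirical risk minimization converges quickly. Sharoni and Sabato (2023) correct their capacity analysis and show that the resulting guarantees improve on the standard ones only if the correcting class has limited capacity. Provodin et al. (2024) review the evidence for knowledge transfer, and Bokov et al. (2026) study the value of privileged information with PAC-Bayesian tools. We know of no published sample complexity lower bound for SVM+ that holds for all privileged features.

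Without a teacher, Long and Servedio (2011) and Ben-David et al. (2012) showed that a noise rate of order $\theta$ defeats convex loss minimization over linear functions. The closest result to Theorem 4 is due to Daniely et al. (2014), who prove that kernel methods need $\exp(\theta^{-a})$ examples for some $a>0$. They assume that the learner nearly minimizes a fixed surrogate risk, which need not hold when a teacher designs the objective. On the other hand, their construction works in low dimension and does not require orthogonal inputs to stay apart.

From Daniely et al. we borrow the ideas of hiding two nearby, unbalanced clusters from low-degree polynomials and of reducing to symmetric kernels. Our reduction uses Ramsey's theorem, in the spirit of Brunel and Sucheston (1974). The bias of the SVM offset under class imbalance in high dimension was identified by Hall et al. (2005). The kernel and the polynomial method in Theorem 5 follow Shalev-Shwartz et al. (2011) and Birnbaum and Shalev-Shwartz (2012).

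### 1.3 Organization

Section 2 defines the algorithms and the learning problems. Section 3 describes what a teacher can make SVM+ do, and Section 4 contains the main results. The proofs are in the Appendix.

## 2 Preliminaries

### 2.1 The setting and notation

Instances lie in the unit ball of $\ell_2$ and labels in $\{-1,1\}$. The sample $S=\{(x_i,y_i)\}_{i=1}^n$ is drawn i.i.d. from $P$. A kernel $k$ has feature map $\Phi$, and $z_i=\Phi(x_i)$. For $f=\langle w,\Phi(\cdot)\rangle+b$ we write
$$m_i=y_if(x_i),\qquad \bar m=\frac1n\sum_i m_i,\qquad R(f)=P(\operatorname{sign}f(X)\ne Y),$$
with $\operatorname{sign}0=-1$. The mean label is $\bar y$ and the Bayes risk is $R^*$.

Let $0<\theta\le1$. A *target* is a function $h(x)=\langle v,x\rangle+b_0$ with $\|v\|=1$ and $|b_0|\le1$. An example is *clean* if $yh(x)\ge\theta$. We consider two classes of distributions.

- $\mathcal P(\theta,\eta)$: for some target, an example is clean with probability at least $1-\eta$.
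- $\mathcal Q(\theta)$: for some target, $|h(X)|\ge\theta$ almost surely and $\operatorname{sign}h$ is a Bayes classifier. Such a distribution belongs to $\mathcal P(\theta,R^*)$.

A kernel is *regular* if it is bounded on the unit sphere and
$$\inf\{\|\Phi(x)-\Phi(x')\|:\ \|x\|=\|x'\|=1,\ x\perp x'\}>0 .$$
No continuity or invariance is required. A *dot product kernel* is a non-constant kernel that equals $\sum_{l\ge0}a_l\langle x,x'\rangle^l$ on the unit sphere, with summable $a_l\ge0$. These kernels are regular. They include the linear, polynomial and Gaussian kernels.

### 2.2 The optimization problems

Given privileged features $\tilde z_i$ in a Hilbert space, $C>0$ and $\gamma\ge0$, SVM+ solves
$$\min_{w,b,\tilde w,\tilde b}\ \frac12\|w\|^2+\frac\gamma2\|\tilde w\|^2+C\sum_i\xi_i\quad\text{s.t.}\quad \xi_i=\langle\tilde w,\tilde z_i\rangle+\tilde b,\quad \xi_i\ge1-m_i,\quad \xi_i\ge0 .$$
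We call $f$ an *SVM+ solution* on $S$ if it is optimal for some choice of $(\tilde z_i)$, $C$ and $\gamma$. The risk of SVM+ with the best teacher is
$$R_k^+(S)=\inf\{R(f): f\text{ is an SVM+ solution on }S\}.$$

Given weights $c_i\ge0$, the WSVM minimizes $\frac12\|w\|^2+\sum_ic_i[1-m_i]_+$.

### 2.3 The WSVM baseline

The WSVM only needs to be told which examples are clean. The following is the classical leave-one-out bound (see Vapnik and Chapelle, 2000), applied to the clean examples.

**Proposition 1.** *Let $P\in\mathcal P(\theta,\eta)$ and $B\ge1$. Suppose that on the support of $P$ we have $k(x,x)\le1$ and $h/\theta=\langle w,\Phi\rangle+b$ with $\|w\|\le B$. Give weight $2B^2$ to the clean examples and $0$ to the others. Then the WSVM solution satisfies*
$$\mathbb E R(f)\le\eta+6B^2/n .$$

For the linear kernel one can take $B=1/\theta$. For the Gaussian kernel $\exp(-\|x-x'\|^2/2)$ on the sphere one can take $B=\sqrt e/\theta$.

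## 3 The mean margin constraint

Lapin et al. showed that an SVM+ solution has a weighted average loss at least as large as its plain average loss. We use a scale-free form of their condition: there is $\alpha\in\mathbb R^n$ with $A=\sum_i\alpha_i>0$ such that
$$w=\sum_i\alpha_iy_iz_i,\qquad \sum_i\alpha_iy_i=0,\qquad \sum_i\alpha_im_i\le A\bar m. \tag{M}$$
The two equalities imply $\sum_i\alpha_im_i=\|w\|^2$. The statements about SVM+ in the next lemma are reformulations of their Sections 4.2 and 4.3.

**Lemma 2.** *(a) Every SVM+ solution with $w\neq0$ satisfies (M). More generally, so does every minimizer with $w\ne0$ of $\frac12\|w\|^2+\Omega(m)$, where $\Omega:\mathbb R^n\to\mathbb R$ is convex and*
$$\Omega(m)\ge\Omega([\bar m]_+\mathbf 1)\quad\text{for all }m. \tag{3.1}$$
*(b) If $f$ satisfies (M) with $\alpha\ge0$, then a positive multiple of $f$ is an SVM+ solution for scalar privileged features.*

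Thus a non-constant SVM+ solution has a positive mean margin. Conversely, a positive mean margin is enough for a teacher to have any chosen set of examples classified correctly, with control of the norm.

**Lemma 3.** *Let $I\subseteq\{1,\dots,n\}$, $0<s\le1$ and $B>0$. Suppose that some function with $\|w\|\le B$ has $m_i\ge1$ for $i\in I$ and $\bar m\ge s$. Then some SVM+ solution is a positive multiple of a function for which either*

*(a) $\|w\|\le2B$ and $m_i\ge1$ for $i\in I$, or*

*(b) $\|w\|\le4B/s$ and $m_i\ge1$ for all $i$.*

## 4 Separation between SVM+ and WSVM

### 4.1 SVM+ needs exponentially many examples

The inequality in (M) is a single constraint on $n$ coefficients that the teacher otherwise controls. Our main result is that it can still exclude every useful classifier.

**Theorem 4.** *Let $6\theta\le\eta\le1/13$, $0<\kappa\le1/5$ and $L=\lfloor\eta/(6\theta)\rfloor$. For every regular kernel $k$ there is $P\in\mathcal P(\theta,\eta)$ on the unit sphere with the following property. For every $n$ with $1/\theta\le n\le\theta\,4^L$, with probability at least $1-65\theta/\kappa^2$,*
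$$R_k^+(S)\ \ge\ \frac{1-\eta-\kappa}{2}.$$
*For dot product kernels, the distribution and the event can be chosen independently of the kernel.*

For example, let $\eta=\kappa=\theta^{1/3}$ and $\theta\to0$. With $\exp(\Omega(\theta^{-2/3}))$ examples and probability tending to one, every SVM+ solution for every Gaussian bandwidth has risk at least $1/2-o(1)$. On the same distribution, the Gaussian WSVM has expected risk $o(1)$ with $\theta^{-3}$ examples.

The hard distribution consists of two nearby clusters and a little noise, with $\mathbb EY=\kappa$. The constraint $\sum_i\alpha_iy_i=0$ forces $\alpha$ away from the uniform vector. In high dimension, a larger coefficient raises the margin of its own example, so non-uniform coefficients work against (M). The noise removes all low-degree correlation between inputs and labels that could compensate. Only the offset remains, and it has to favor the positive class so strongly that the negative cluster is misclassified.

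### 4.2 The exponent is optimal

**Theorem 5.** *Let $k(x,x')=1/(2-\langle x,x'\rangle)$ and $\theta\le\eta\le1/13$. There is an absolute constant $c$ such that for all $P\in\mathcal P(\theta,\eta)$ and all $n$,*
$$\mathbb E R_k^+(S)\le\eta+\frac{e^{c\eta/\theta}}{\eta\sqrt n}.$$

Define the sample complexity at level $r$ as the least $n_0$ such that the expected risk is at most $r$ for all $n\ge n_0$ and all $P\in\mathcal P(\theta,\eta)$. Proposition 1, Theorem 4 with a small fixed $\kappa$, and Theorem 5 give the following.

**Corollary 6.** *Fix $0<\eta\le1/13$ and $\eta<r<(1-\eta)/2$. As $\theta\to0$, the sample complexity of SVM+ with the best regular kernel and the best teacher is $\exp(\Theta(\eta/\theta))$. That of the linear WSVM is $O(1/\theta^2)$.*

So SVM+ needs the same exponential order of examples to do modestly better than chance as it needs to reach the noise level.

### 4.3 Can a teacher improve the rate of convergence?

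The noise in Theorem 4 is adversarial. We next turn to the well-specified class $\mathcal Q(\theta)$, where Proposition 1 bounds the expected excess risk of the linear WSVM by $6/(\theta^2n)$.

**Theorem 7.** *Let $k$ be the linear kernel, $\theta\le1/100$ and $n\ge1/\theta^2$. There are absolute constants $c_1,c_2>0$ such that*
$$\frac{c_1}{\theta\sqrt n}\le\sup_{P\in\mathcal Q(\theta)}\big(\mathbb ER_k^+(S)-R^*\big)\le\frac{c_2}{\theta\sqrt n}.$$
*The lower bound already holds for a distribution on four points of a line.*

The rate $1/(\theta\sqrt n)$ is also the minimax rate on $\mathcal Q(\theta)$ for learners with no teacher, by standard margin and shattering bounds (Bartlett and Mendelson, 2002; Devroye et al., 1996, Chapter 14). Instance weights therefore achieve the acceleration from $1/\sqrt n$ to $1/n$ on this class. SVM+ does not, even when it is given the true slack variables.

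### 4.4 Would a modified SVM+ do better?

The two lower bounds use nothing about SVM+ beyond Lemma 2(a). They hold for every convex objective that satisfies (3.1), even one chosen by the teacher.

In particular, one may replace the cost $C\xi_i$ by any convex non-decreasing function of $\xi_i$, common to all examples. One may also replace $\|\tilde w\|^2$ by any non-negative convex regularizer that vanishes at zero. Lapin et al. ask for an "SVM−" that complements SVM+. Any such method of the form $\frac12\|w\|^2+\Omega(m)$ has to give up convexity or (3.1) in order to match the WSVM.

## 5 Conclusion

The constraint that distinguishes SVM+ from the weighted SVM costs an exponential factor in sample size under adversarial label noise. In the well-specified linear case it costs the fast rate. No privileged information removes either cost.

Theorem 4 uses the unregularized offset in the definition of SVM+, and it uses high dimension. The dimension is $\exp(O(\eta/\theta))$ for dot product kernels whenever the theorem is non-vacuous, and it is given by a Ramsey number for general kernels. We leave open the case of dimension polynomial in $1/\theta$ and the case of kernels that are not regular.

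## A The KKT conditions

A feasible point of the SVM+ problem is optimal if there are $\alpha,\beta\ge0$ such that
$$w=\sum_i\alpha_iy_iz_i,\quad \sum_i\alpha_iy_i=0,\quad \sum_i(\alpha_i+\beta_i-C)\tilde z_i=\gamma\tilde w,\quad \sum_i(\alpha_i+\beta_i-C)=0,$$
and $\alpha_i(\xi_i-1+m_i)=\beta_i\xi_i=0$ for all $i$.

## B Technical proofs

### B.1 Proof of Proposition 1

The hard margin solution on the clean examples has dual variables with $\sum_i\alpha_i=\|w\|^2\le B^2$. These are strictly below the weights, so the WSVM solutions are the hard margin solutions.

Take $n+1$ examples. Let $f$ be the solution on all of them and $f'$ the solution without a clean example $i$. Suppose that $f'$ misclassifies $i$, so that $g=1-m_i'\ge1$.

If the other clean examples do not carry both labels, then $i$ is the only clean example with its label. There are at most two such $i$.

Otherwise, optimality of $f'$ gives $\langle w',w-w'\rangle\ge0$, and hence
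$$\|w-w'\|^2\le\langle w,w-w'\rangle=\sum_j\alpha_j(1-m_j')\le\alpha_ig .$$
Some clean $j$ with $y_j=-y_i$ has $m_j'=1$. Therefore
$$g\le(m_i-m_i')+(m_j-m_j')=y_i\langle w-w',z_i-z_j\rangle\le2\|w-w'\| .$$
It follows that $\alpha_i\ge1/4$.

So there are at most $4B^2+2\le 6B^2$ leave-one-out errors on clean examples. By exchangeability, a new example is clean and misclassified with probability at most $6B^2/(n+1)$. ∎

### B.2 Proof of Lemma 2

(a) For SVM+, let $\Omega(m)$ be the infimum of $\frac\gamma2\|\tilde w\|^2+C\sum_i\xi_i$ over the $(\tilde w,\tilde b)$ that are feasible for $m$. This function is finite and convex, and
$$\Omega(m)\ge C\sum_i[1-m_i]_+\ge Cn\big[1-[\bar m]_+\big]_+=\Omega([\bar m]_+\mathbf 1).$$
The last value is attained at $\tilde w=0$. It therefore suffices to prove the general statement.

At a minimizer there is $\alpha$ with $-\alpha\in\partial\Omega(m)$ that satisfies the two equalities in (M). Comparison with $(w,b)=(0,0)$ gives $\Omega(m)<\Omega(0)$, so $\bar m>0$ by (3.1). By (3.1) and convexity,
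$$0\ge\Omega(\bar m\mathbf 1)-\Omega(m)\ge\sum_i\alpha_im_i-A\bar m .$$
Since $\sum_i\alpha_im_i=\|w\|^2>0$, we also get $A>0$.

(b) Choose $t>0$ with $tm_i<1$ for all $i$, and set
$$\tilde z_i=1-tm_i,\qquad C=tA/n,\qquad \gamma=t^2\Big(A\bar m-\sum_i\alpha_im_i\Big)\ge0 .$$
The point $(tw,tb,\tilde w=1,\tilde b=0)$ with multipliers $(t\alpha,0)$ satisfies the conditions of Appendix A. ∎

### B.3 Proof of Lemma 3

If all labels are equal, the constant $y_1$ is an SVM+ solution and satisfies (b).

Otherwise, let $u$ have minimal norm among the vectors $\sum_i\omega_iy_iz_i$ with $\omega\ge0$, $\sum_i\omega_i=1$ and $\sum_i\omega_iy_i=0$. Put $d=\|u\|$. The optimality conditions give an offset $b'$ such that all margins of $f_0=\langle u,\Phi\rangle+b'$ are at least $d^2$. Thus $f_0$ satisfies (M) with $\alpha=\omega$. If $d>s/(4B)$, then $f_0/d^2$ satisfies (b), and Lemma 2(b) applies.

Suppose now that $d\le s/(4B)$. Let $f_1$ minimize $\|w\|^2$ subject to $m_i\ge1$ for $i\in I$ and $\bar m\ge s$. Its norm is at most $B$. Its Lagrange multipliers give non-negative coefficients that satisfy the two equalities in (M).

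Let $f=f_1+tf_0$ with $t=2B^2/s$. Then $f$ has non-negative coefficients with $A\ge t$. It has $m_i\ge1$ for $i\in I$ and $\bar m\ge s+td^2$. Moreover,
$$\|w\|^2\le B^2+2tBd+t^2d^2\le ts+t^2d^2\le A\bar m .$$
So Lemma 2(b) applies to $f$. Finally, $\|w\|\le B+td\le2B$. ∎

### B.4 Reduction to a dot product kernel

The proof of Theorem 4 needs control of individual entries of the kernel matrix, including the diagonal. The next lemma provides it.

**Lemma 8.** *Let $k$ be regular, let $T$ be a random variable in $[0,1/2]$, and let $0<\varepsilon<1$. There exist a random unit vector $X$ jointly distributed with $T$, a unit vector $v$, a number $\lambda>0$, and a series $G(s)=\sum_{l\ge0}a_ls^l$ with $a_l\ge0$ and $\sum_{l\ge1}a_l\le\lambda$, such that*

1. *$|\langle v,X\rangle-T|\le\varepsilon$ with probability at least $1-\varepsilon$;*
2. *$|k(X,X)-a_0-\lambda|\le\varepsilon\lambda$ always;*
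3. *$|k(X,X')-G(TT')|\le\varepsilon\lambda$ with probability at least $1-\varepsilon$, where $(T',X')$ is an independent copy.*

*For dot product kernels, $X$, $v$ and the exceptional event in 3 need not depend on the kernel.*

*Proof.* For a dot product kernel, take its own coefficients, $\lambda=\sum_{l\ge1}a_l$, $v=e_0$ and
$$X=Te_0+\sqrt{1-T^2}\,e_I,$$
where $I$ is independent of $T$ and uniform on $\{1,\dots,\lceil1/\varepsilon\rceil\}$. The exceptional event is $I=I'$.

For a general kernel, fix an integer $q\ge2\varepsilon^{-3}$ and put $D=q^2$. Take orthonormal vectors $e_{j,a}$ for $1\le j\le D$ and $a\in\mathbb N_0$. A word $\sigma\in\mathbb N_0^D$ defines the unit vector $x(\sigma)=D^{-1/2}\sum_je_{j,\sigma_j}$. The *type* of a pair of words is the list of comparisons ($<$, $=$ or $>$) of their letters, position by position.

**Step 1: the kernel can be made to depend only on the type.** We use the product Ramsey theorem (Graham et al., 1990, Section 5.1). It states that for every $N$ and every finite coloring of the boxes $\prod_{j=1}^D\{a_j<b_j\}$, there are $N$-element sets $A_1,\dots,A_D\subset\mathbb N_0$ such that all boxes in $\prod_jA_j$ have the same color.

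Color each box by the kernel matrix of its $2^D$ vertices in lexicographic order, with entries rounded to multiples of $1/N$. There are finitely many colors because $k$ is bounded. Take homogeneous sets $A_j$ of size $N+2$ and rename their elements $0,\dots,N+1$ in increasing order. Write $x_N(\sigma)$ for the vector of a renamed word.

Any two words in $\{0,\dots,N\}^D$ are vertices of a box whose upper letter is $N+1$ wherever the words agree. Their places in this box depend only on their type. Hence $k(x_N(\sigma),x_N(\sigma'))$ is within $1/N$ of a function of the type.

Along a subsequence of values of $N$, these functions converge. The limit is a positive semidefinite kernel $K$ on $\mathbb N_0^D$ that depends only on the type.

**Step 2: the form of $K$.** Let $\Psi$ be a feature map of $K$. Fix a position $j$, and let $\sigma[a]$ be $\sigma$ with its $j$-th letter replaced by $a$. The vectors $\Psi(\sigma[a])$ have equal norms and equal pairwise inner products. Their averages over $0\le a<M$ and over $M<a\le2M$ are therefore at distance $O(M^{-1/2})$.

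Take inner products with $\Psi(\sigma'[M])$ and let $M\to\infty$. This shows that $K$ does not distinguish $<$ from $>$ in position $j$. So $K$ depends only on the set of positions where the words agree. By Möbius inversion,
$$K(\sigma,\sigma')=\sum_{E\subseteq\{1,\dots,D\}}c_E\,\mathbf 1[\sigma_j=\sigma'_j\text{ for all }j\in E].$$

Consider the product of the signed measure $\delta_0-\delta_1$ at the positions in $E$ and the uniform distribution on $M$ letters at the other positions. The quadratic form of $K$ at this measure is
$$2^{|E|}\sum_{E'\supseteq E}c_{E'}M^{-|E'\setminus E|}\ge0.$$
Letting $M\to\infty$ gives $c_E\ge0$.

Put $\lambda=\sum_{E\neq\emptyset}c_E$. Words that disagree everywhere give orthogonal inputs, and their squared distance under $\Psi$ is $2\lambda$. Regularity therefore gives $\lambda>0$.

**Step 3: the random vector.** Let $\iota_j=\sum_{E\ni j}c_E2^{-|E|}$, so that $\sum_j\iota_j\le\lambda/2$. Remove the $q$ positions with the largest $\iota_j$ and call the remaining set $J$. Then $\iota_j\le\lambda/(2q)$ on $J$, and
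$$\sum_{j\in J}\iota_j^2\le\frac{\lambda^2}{4q}.$$

Choose $N$ in the subsequence so large that $D/N\le\varepsilon/2$ and $k(x_N(\cdot),x_N(\cdot))$ is within $\varepsilon\lambda/2$ of $K$ on $\{0,\dots,N\}^D$. Given $T=t$, draw the letters of $\sigma$ independently. For $j\in J$, the letter is $0$ with probability $t$. In all other cases it is uniform on $\{1,\dots,N\}$. Set
$$X=x_N(\sigma),\qquad v=x_N(0,\dots,0),\qquad a_l=\sum_{E\subseteq J,\,|E|=l}c_E .$$

Property 2 is immediate. Given $T=t$, the variable $D\langle v,X\rangle$ is binomial with parameters $D-q$ and $t$. Hence $\mathbb E(\langle v,X\rangle-T)^2\le1/q^2$, which gives property 1.

For property 3, condition on $T=t$ and $T'=t'$. Except with probability $D/N$, the two words agree exactly on $Z=\{j\in J:\sigma_j=\sigma_j'=0\}$. This set contains each $j\in J$ independently with probability $tt'\le1/4$. The variable $\sum_{E\subseteq Z}c_E$ has mean $G(tt')$, and its variance is at most
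$$\sum_{\substack{E,E'\subseteq J\\E\cap E'\ne\emptyset}}c_Ec_{E'}4^{-|E\cup E'|}\le\sum_{j\in J}\iota_j^2\le\frac{\lambda^2}{4q}.$$
It therefore deviates from its mean by more than $\varepsilon\lambda/2$ with probability at most $1/(q\varepsilon^2)\le\varepsilon/2$. ∎

### B.5 Proof of Theorem 4

**Step 1: a distribution on the line.** We use the interpolation formula of M. Riesz (DeVore and Lorentz, 1993, Chapter 4). For every trigonometric polynomial $Q$ of degree at most $L$,
$$Q'(\phi)=\sum_{j=1}^{2L}(-1)^{j+1}r_jQ(\phi+\phi_j),\qquad \phi_j=\frac{(2j-1)\pi}{2L},\qquad r_j=\frac1{4L\sin^2(\phi_j/2)},$$
and $\sum_jr_j=L$.

Put $\psi=5\theta$ and $p=(1+\kappa)/(2+2\psi L)$, and let $U$ be uniform on $[-\psi,\psi]$. Define $(\Theta,Y)$ as the following mixture.

| Component | Probability | $\Theta$ | $Y$ |
|---|---|---|---|
| positive cluster | $p$ | $\psi$ | $+1$ |
| negative cluster | $p-\kappa$ | $-\psi$ | $-1$ |
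| noise, $1\le j\le2L$ | $2\psi p\,r_j$ | $U+\phi_j$ | $(-1)^j$ |

The probabilities sum to one. The total noise mass $\nu=2\psi pL$ satisfies
$$\nu\le\frac{\eta}{1+5\theta}\le\eta-24\theta^2,\qquad p-\kappa=\frac{1-\kappa-\nu}2 . \tag{B.1}$$

Integrating Riesz's formula over $[-\psi,\psi]$ shows that the noise contributes $-p\,(Q(\psi)-Q(-\psi))$ to $\mathbb E[YQ(\Theta)]$. Hence $\mathbb E[YQ(\Theta)]=\kappa Q(-\psi)$. With $T=(1+\sin\Theta)/4$ and $t_-=(1-\sin\psi)/4$, this gives
$$\mathbb EY=\kappa,\qquad \mathbb E[Y(T^l-t_-^l)]=0\quad(1\le l\le L). \tag{B.2}$$

On the $j$-th noise component, $|T-t_-|\le(|\sin(\phi_j/2)|+\psi)/2$. Also $\sum_jr_j\sin^2(\phi_j/2)=1/2$, $p\psi\le3\theta$ and $\psi\le\psi L\le5/78$. Therefore
$$\mathbb E(T-t_-)^2\le\frac{p\psi^2}4+p\psi\Big(\frac12+L\psi^2\Big)\le2\theta. \tag{B.3}$$

**Step 2: the distribution $P$.** Apply Lemma 8 with $\varepsilon=\kappa\theta^216^{-L}$, drawing $X$ independently of $Y$ given $T$. Let $P$ be the law of $(X,Y)$ and let $h(x)=\langle v,x\rangle-1/4$.

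On both clusters, $Y(T-1/4)=\frac14\sin5\theta\ge1.2\,\theta\ge\theta+\varepsilon$. So an example fails to be clean with probability at most $\nu+\varepsilon\le\eta$, and $P\in\mathcal P(\theta,\eta)$.

**Step 3: the good event.** Let $t_i$ be the value of $T$ for the $i$-th example, and define
$$V_l=\frac1n\sum_iy_i(t_i^l-t_-^l),\qquad V=\sum_{l\ge1}V_l^2,\qquad W=\frac1n\sum_i(t_i-t_-)^2 .$$
On $[0,1/2]$ we have $|t^l-t_-^l|\le\min\{2^{-l},\,l2^{1-l}|t-t_-|\}$. Moreover $\sum_{l\ge1}l^24^{1-l}<3$. By (B.2) and (B.3),
$$\mathbb EV\le4^{-L}+6\theta/n,\qquad \mathbb EW\le2\theta .$$
Since $n\le\theta4^L$, we get $\mathbb E(nV+4W)\le15\theta$.

Call a pair of examples *typical* if it avoids the exceptional event in property 3 of Lemma 8. Consider the following events.

- $\bar y\ge\kappa/2$. By Chebyshev's inequality this fails with probability at most $4/(\kappa^2n)\le4\theta/\kappa^2$.
- $nV+4W<\kappa^2/4$. By Markov's inequality this fails with probability at most $60\theta/\kappa^2$.
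- All pairs $i\ne j$ of training examples are typical. This fails with probability at most $n^2\varepsilon\le\kappa\theta^4$.
- Given the sample, a new example forms a typical pair with every training example with probability at least $1-\theta^2$. By Markov's inequality this fails with probability at most $n\varepsilon/\theta^2\le\kappa\theta$.

All four hold with probability at least $1-65\theta/\kappa^2$. For dot product kernels they do not depend on the kernel. We assume them from now on.

**Step 4: every solution misclassifies the negative cluster.** A solution with $w=0$ is constant and has risk at least $(1-\kappa)/2$. Any other solution satisfies (M), and we rescale it so that $A=1$.

Put $\delta_i=\alpha_i-1/n$ and $s=\sqrt n\|\delta\|_2$. Then
$$\sum_i\delta_i=0,\qquad \sum_i\delta_iy_i=-\bar y,\qquad \sum_i\delta_im_i\le0 .$$
By the Cauchy–Schwarz inequality, $s\ge\bar y\ge\kappa/2$, $\|\delta\|_1\le s$ and $\|\alpha\|_1\le1+s$.

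Let $\Lambda(t)=a_0+\lambda-G(t^2)$. On $[0,1/2]$ this function is at least $3\lambda/4$ and is $\lambda$-Lipschitz. For all $i$ and $j$,
$$k(x_i,x_j)=G(t_it_j)+\Lambda(t_i)\mathbf 1[i=j]+e_{ij},\qquad|e_{ij}|\le\varepsilon\lambda .$$
Define $u_l=\sum_j\alpha_jy_jt_j^l$ and
$$F(t)=b+\sum_j\alpha_jy_jG(tt_j)=b+\sum_{l\ge1}a_lu_lt^l.$$
Then
$$m_i=y_iF(t_i)+\Lambda(t_i)\alpha_i+y_i\sum_j\alpha_jy_je_{ij}.$$

We bound the contributions of these three terms to $\sum_i\delta_im_i$. The first contributes
$$\sum_i\delta_iy_iF(t_i)=\sum_{l\ge1}a_l(u_l^2-u_lV_l)-\bar yF(t_-)\ge-\frac{\lambda V}4-\bar yF(t_-).$$
The second contributes
$$\sum_i\Lambda(t_i)\delta_i^2+\frac1n\sum_i\big(\Lambda(t_i)-\Lambda(t_-)\big)\delta_i\ge\frac\lambda n\Big(\frac34s^2-s\sqrt W\Big)\ge\frac\lambda n\Big(\frac{s^2}2-W\Big).$$
The third contributes at least $-\varepsilon\lambda s(1+s)$. Since the total is at most zero,
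$$\bar yF(t_-)\ge\frac\lambda{4n}\big(2s^2-nV-4W\big)-\varepsilon\lambda s(1+s)>\frac{\lambda s^2}{4n}-\varepsilon\lambda s(1+s).$$
The last step uses $nV+4W<\kappa^2/4\le s^2$.

Now $s(1+s)\le3s^2/\kappa$ and $24n\varepsilon\le\kappa$, so $s^2/(4n)\ge2\varepsilon s(1+s)$. Together with $0<\bar y\le s$, this yields
$$F(t_-)>\varepsilon\lambda(1+s).$$

Let $x$ be a new point from the negative cluster that forms a typical pair with every training example. Then $|f(x)-F(t_-)|\le\varepsilon\lambda(1+s)$, so $f(x)>0$. By (B.1),
$$R(f)\ge p-\kappa-\theta^2\ge\frac{1-\eta-\kappa}2 .\qquad∎$$

### B.6 A margin bound

Both upper bounds use the following standard estimate (Bartlett and Mendelson, 2002).

**Lemma 9.** *Let $k$ be continuous with $k(x,x)\le1$, let $B\ge1$, and let $\mathcal A$ be a measurable set of examples. Consider the functions with $\|w\|\le B$ that have $m_i\ge1$ on every training example in $\mathcal A$. Let $\Gamma(\mathcal A,B)$ be the supremum over them of $P((X,Y)\in\mathcal A,\ Yf(X)\le0)$, or $0$ if there are none. Then $\mathbb E\,\Gamma(\mathcal A,B)\le14B/\sqrt n$.*

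*Proof.* Use the loss $\mathbf 1_{\mathcal A}(x,y)\min\{1,[1-yf(x)]_+\}$. It is unchanged if $b$ is clipped to $[-B-1,B+1]$. The quantity $\Gamma$ is at most the largest absolute deviation of the empirical loss from its mean. By symmetrization and contraction, the expected deviation is at most $2(1+2(2B+1))/\sqrt n\le14B/\sqrt n$. ∎

### B.7 Proof of Theorem 5

Choose an odd integer $M$ with $24\eta/\theta\le M\le24\eta/\theta+2$. Then $M\theta\le26\eta\le2$. Let
$$q(s)=\int_0^s\Big(\frac{\sin(M\arcsin u)}{Mu}\Big)^2du .$$
This is an odd non-decreasing polynomial of degree $2M-1$.

The integrand is at most $\min\{1,(Mu)^{-2}\}$, so $|q|\le2/M$ on $[-1,1]$. For $0<u\le1/M$ we have $Mu\le M\arcsin u\le\pi/2$, so the integrand is at least $\sin^21>2/3$. Hence $q(\theta/2)\ge\theta/3$.

Put $g(u)=(9/\theta)\,q((u+b_0)/2)=\sum_lg_lu^l$ and $f(x)=g(\langle v,x\rangle)$. Then $|g|\le3/(4\eta)$ on $[-1,1]$, and $yf(x)\ge3$ on clean examples. Therefore
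$$\mathbb E[Yf(X)]\ge3(1-\eta)-\tfrac34\ge2.$$
By Markov's inequality applied to $|\bar m-\mathbb E\bar m|$, we have $\bar m\ge1$ except with probability at most $1/(\eta\sqrt n)$.

To bound the norm of $f$ we use Bernstein's inequality (DeVore and Lorentz, 1993, Chapter 4). A polynomial of degree $d$ that is bounded by $1$ on $[-1,1]$ is bounded by $\rho^d$ inside the ellipse with foci $\pm1$ whose semi-axes sum to $\rho$. For $\rho=4$ this ellipse contains the circle of radius $\sqrt2$.

Since $k(x,x')=\sum_l2^{-l-1}\langle x,x'\rangle^l$, Parseval's identity on that circle shows that $f=\langle w,\Phi\rangle$ with
$$\|w\|^2\le\sum_l2^{l+1}g_l^2\le2\,(4^{2M-1}/\eta)^2\le B^2,\qquad B=16^M/\eta .$$

When $\bar m\ge1$, apply Lemma 3 with $s=1$ and $I$ the set of clean examples. Both alternatives give $R_k^+(S)\le\eta+\Gamma(\text{clean},4B)$. Lemma 9 now yields $\mathbb ER_k^+(S)\le\eta+57B/\sqrt n$. The claim follows from $M\le26\eta/\theta$ and $\eta/\theta\ge1$. ∎

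### B.8 Proof of Theorem 7

**The lower bound.** Let $X$ be uniform on $\{\pm\theta,\pm1\}\subset\mathbb R$, and put $\zeta=1/(2\theta\sqrt n)$. Set
$$\mathbb E[Y\mid X=\pm\theta]=\pm\zeta,\qquad \mathbb E[Y\mid X=\pm1]=0.$$
This distribution is in $\mathcal Q(\theta)$ with $h(x)=x$. Define
$$Z_1=\sum_{|x_i|=1}y_ix_i,\qquad Z_2=\sum_{|x_i|=\theta}y_ix_i,\qquad Z_3=\theta\Big|\sum_iy_i\Big| .$$

The variable $Z_1$ is symmetric, with $\mathbb EZ_1^2=n/2$ and $\mathbb EZ_1^4\le3(n/2)^2$. By the Paley–Zygmund inequality, $Z_1\le-\sqrt n/2$ with probability at least $1/24$.

Next, $\mathbb EZ_2=\sqrt n/4$, $\operatorname{Var}Z_2\le\theta^2n/2$ and $\mathbb EZ_3^2=\theta^2n$. By Chebyshev's inequality, $Z_2\le3\sqrt n/8$ and $Z_3\le\sqrt n/8$ except with probability at most $96\theta^2$. So $Z_1+Z_2+Z_3\le0$ with probability at least $1/32$.

If $f(x)=wx+b$ has excess risk below $\zeta/4$, then $f(\theta)>0\ge f(-\theta)$. Hence $w>0$ and $|b|\le\theta w$. On the event above,
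$$n\bar m\le w(Z_1+Z_2+Z_3)\le0,$$
so $f$ is not an SVM+ solution by Lemma 2(a). It follows that $\mathbb ER_k^+(S)-R^*\ge1/(256\,\theta\sqrt n)$.

**The upper bound.** Let $P\in\mathcal Q(\theta)$, and now put $\zeta=\mathbb E\,|\mathbb E[Y\mid X]|=1-2R^*$. Every classifier has excess risk at most $\zeta$, so we may assume $\zeta>0$.

The function $h/\theta$ has margin at least $1$ on clean examples. It is bounded by $2/\theta$, and $\mathbb E[Yh(X)/\theta]\ge\zeta$. Its empirical mean margin is therefore below $\zeta/2$ with probability at most $4/(\zeta\theta\sqrt n)$. That event contributes at most $4/(\theta\sqrt n)$ to the expected excess risk.

Outside that event, apply Lemma 3 with $B=1/\theta$, $s=\zeta/2$ and $I$ the set of clean examples.

If alternative (a) holds, or if (b) holds and $\zeta\ge1/2$, the resulting function has norm at most $16/\theta$. Then $R_k^+(S)-R^*\le\Gamma(\text{clean},16/\theta)$. By Lemma 9 this contributes at most $224/(\theta\sqrt n)$.

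In the remaining case, (b) holds and $R^*>1/4$. Then $\Gamma(\text{all examples},8/(\zeta\theta))\ge R^*>1/4$. By Lemma 9 and Markov's inequality, this has probability at most $448/(\zeta\theta\sqrt n)$. It contributes at most $448/(\theta\sqrt n)$. ∎
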